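# The Price of Barriers in MapReduce Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A MapReduce step with total work $w$ and longest function call $\hat w$ can be executed asynchronously on $p$ processors with local work about $w/p+\hat w$. We ask what is possible in the BSP model when the user functions are black boxes. For $\hat w\ge p$ and $w\ge3p\hat w$, the optimal worst-case expected local work is $\Theta(w/p+\varphi\hat w)$. Here $\varphi=\log\log p$ if every call is made once and cannot be interrupted, $\varphi=\log^*p$ if calls may be duplicated, and $\varphi=1$ if they may also be killed. The lower bounds hold with free communication. The upper bounds extend to all parameter values with an additive $O(\log^2p)$. Their bottleneck communication volume is $O(m/p+\hat m+\log^2p)$ for data volume $m$ and maximum object size $\hat m$.

We also determine the parallel slack needed to evaluate polynomially many calls efficiently in a fixed number $r$ of supersteps, given bounds on the parameters. It is $\Theta((\log p)^{1/r})$ without duplicates. With duplicates and $O(m/p)$ stored inputs per processor, it is $\Theta(\log^{(r)}p)$.

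## 1 Introduction

A MapReduce step [4] applies a user-defined function $\mu$ to every input element and groups the resulting key–value pairs by key. It then applies a second function $\rho$ to every group. The system does not know how long a call of $\mu$ or $\rho$ will take, yet it is responsible for balancing the load.

Sanders [13] describes such a step by four parameters: the total time $w$ of all calls, the maximum time $\hat w$ of one call, the total size $m$ of their inputs and outputs, and the maximum size $\hat m$ for one call. He gives two implementations on $p$ processing elements (PEs). One uses asynchronous work stealing and has local work $O(w/p+\hat w+\log p)$. The other runs in the bulk-synchronous parallel (BSP) model [16] and is efficient when $w=\Omega(\hat wp\log p)$ and $m=\Omega(\hat mp\log p)$.

How much of this gap is caused by the barriers themselves? The answer depends on a detail that the MapReduce model leaves open, namely what the system may do with a call. A *job* is a user function together with one of its arguments. Every job must be completed, and a call cannot extend across a barrier. We distinguish three rules.

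| Rule | What the system may do | $\varphi$ |
|---|---|---|
| ONCE | Each job is called exactly once, and the call runs to its end. | $\log\log p$ |
| COPY | A job may be called several times, and each call runs to its end. | $\log^*p$ |
| KILL | A call may also be given a time limit. If it is killed, its work is lost. | $1$ |

ONCE is appropriate for functions with side effects. COPY is appropriate for pure functions that cannot be safely interrupted.

**Conventions.** The *local work* of a BSP computation is the sum, over all supersteps, of the largest computing time of a PE. Its *volume* is the corresponding sum for the words sent or received. We count *collective operations* (broadcasts, reductions and prefix sums) separately from other supersteps. On $z$ words, they take $O(\log p)$ supersteps and $O(z+\log p)$ local work and volume using pipelined trees [14].

Jobs are black boxes whose time and output can only be learned by calling them. All calls of a job behave identically. A job takes at least as many steps as it has input and output words, and it has at least one input word. The input of a reducer is the list of all pairs with its key. As in [13], hash functions behave like random mappings. Logarithms are binary, $\log^{(r)}$ is the $r$-fold logarithm, and $p$ is sufficiently large.

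Our main result is the following.

**Theorem 1.** *Fix one of the three rules, and suppose that each PE initially stores $O(m/p+\hat m)$ words of input. Without knowing $w,\hat w,m,\hat m$, a BSP machine can execute a MapReduce step with expected local work and volume*
$$O\Big(\frac wp+\varphi\hat w+\log^2p\Big)\quad\text{and}\quad O\Big(\frac mp+\hat m+\log^2p\Big).$$
*In expectation, it uses $O(\varphi)$ supersteps and collective operations, and the largest output of a PE has size $O(m/p+\hat m)$.*

*Conversely, let $\hat w\ge p$ and $w\ge3p\hat w$. Every randomized BSP algorithm obeying the rule has expected local work $\Omega(w/p+\varphi\hat w)$ on some input with total time at most $w$ and call times at most $\hat w$. This holds even if communication and barriers are free.*

Thus the asynchronous bound is unattainable in BSP with uninterruptible calls, however many supersteps are used. Duplication helps although all copies of a job are equally slow. The reason is that a job is delayed by the jobs ahead of it, and its copies wait in different queues.

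The core of the problem is to execute one *batch* of $n$ independent jobs, such as all calls of $\mu$. We use the same four parameters for a batch. Here we can also determine the leading constant.

**Theorem 2.** *Consider a batch under ONCE or COPY.*

*(a) Fix $0<\delta\le1/2$, and suppose that each PE initially stores $O(m/p+\hat m)$ words. Without knowing the parameters, the batch can be executed with expected local work*
$$(1+\delta)\varphi\hat w+O(w/p+\hat w+\varphi\log p)$$
*and expected volume $O(m/p+\hat m+\varphi\log p)$. Supersteps, collective operations and output are bounded as in Theorem 1.*

*(b) For $\hat w\ge p$, every algorithm has expected local work at least $(\varphi-8)\hat w$ on some batch with total time at most $3p\hat w$ and job times at most $\hat w$.*

Call a superstep an *evaluation superstep* if it contains a call. The BSP algorithm of [13] uses one per batch and needs logarithmic *slack*, which we define as $\min\{w/(p\hat w),\,m/(p\hat m)\}$. Our last theorem says what each further evaluation superstep is worth.

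**Theorem 3.** *Fix $r\ge1$. Let $\psi=(\log p)^{1/r}$ under ONCE and $\psi=\log^{(r)}p$ under COPY.*

*(a) Suppose that $n=p^{O(1)}$, that upper bounds $w,\hat w,m,\hat m$ with slack $\Omega(\psi)$ are known, and that each PE initially stores $O(m/p)$ words. With probability $1-o(1)$, the batch can be executed in $r$ evaluation supersteps with local work $O(w/p+\log p)$, volume $O(m/p+\log p)$, and $O(m/p)$ output per PE.*

*(b) Let $A\ge1$ be a constant and $s=o(\psi)$ a positive integer. Take the bounds $\hat w\ge p$, $w=3sp\hat w$, $m=n=sp^2$ and $\hat m=1$, which have slack $3s$. Under COPY, assume that a PE stores at most $Am/p$ job inputs at the start of a superstep and calls only these jobs. Then every algorithm, on some batch within these bounds, has probability $o(1)$ of finishing within $r$ evaluation supersteps and local work $Aw/p$.*

The storage assumption holds whenever inputs are moved as indivisible words with volume $O(m/p)$. For such algorithms, the case $r=1$ shows that the condition $w=\Omega(\hat wp\log p)$ of [13] is necessary. A second evaluation superstep reduces $\log p$ to $\sqrt{\log p}$ without duplicates and to $\log\log p$ with them.

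Section 2 discusses earlier work, and Section 3 proves the lower bounds. Section 4 shows how to distribute jobs and estimate the unknown parameters. Sections 5 and 6 execute a batch without and with killing. Section 7 adds the shuffle and completes the proof of Theorem 1.

## 2 Related Work

Without barriers, list scheduling [8] achieves makespan $w/p+\hat w$ under ONCE. From Sanders [13] we take the cost parameters and three ideas: shuffling by prefix sums, balancing outputs by evaluating jobs again, and letting a PE go on strike once it has produced enough output.

The closest result is due to Sagnol and Schmidt genannt Waldschmidt [12]. They study independent stochastic jobs with known expectations, where jobs that have not started can be reassigned only periodically or with a delay. When the period or delay is of the order of the optimal makespan, they prove a tight $\Theta(\log\log p)$ loss. The $\log\log p$ phenomenon under ONCE, the squaring of the remaining load behind it, and the use of Bernoulli jobs for its lower bound are theirs. We recover that bound in BSP. Our matching algorithm handles arbitrary unknown times, has leading constant $1+\delta$, and bounds communication. Our main additions are the results for COPY and KILL and the thresholds of Theorem 3. The lower bound in [12] analyzes disjoint queues, whereas under COPY the queues may overlap arbitrarily and may be chosen adaptively.

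Similar growth rates occur in parallel balls-into-bins problems [1, 11] and in hashing [7]. Giving an exponentially growing share of the resources to the remaining items is the standard route to $\log^*$ bounds [6, 11], and we use it too. The obstacle in our setting is different. The lower bound of Lenzen and Wattenhofer [11] needs anonymous bins and a limited number of messages. In Theorem 2(b), the PEs may share everything they know at each barrier.

Backup tasks already appear in [4]. Analyses of replication such as [17] exploit variation in running time between copies, which we do not have. Fischer and Gelles [5] study task completion in rounds when the obstacle is crashing processors. Restarting jobs of unknown length with doubled time limits is a classical technique [15].

We use two Chernoff bounds. Let $X$ be a sum of independent variables in $[0,b]$ with mean $\nu$. Then, for $x>0$,
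$$\Pr[X\ge x]\le(e\nu/x)^{x/b}\quad\text{and}\quad\Pr[X\le\nu/2]\le e^{-\nu/(8b)}.\tag{1}$$
By a union bound, the maximum of $p$ such sums with means at most $\nu$ has expectation
$$O(\nu+b\log p).\tag{2}$$

## 3 Lower Bounds

The bound $\Omega(w/p+\hat w)$ is immediate under all three rules. For the other bounds we use $n=sp^2$ jobs, each with one input word and no output. Independently, each job is *heavy* (time $\hat w\ge p$) with probability $1/p$ and *light* (time $1$) otherwise. Except with probability $e^{-p/3}$, at most $2sp$ jobs are heavy, and then the total time is at most $3sp\hat w$.

An algorithm may be tuned to these parameters but must obey its rule on every input. By averaging over its random bits, it suffices to consider deterministic algorithms. Throughout this section, let
$$\eta=p^{-1/10}\quad\text{and}\quad\ell=p\lceil\log^3p\rceil.$$

### 3.1 Probes

We reveal the input gradually. Suppose that $u=\lambda p^2$ jobs are still *hidden*, where $\lambda\le\log p$. In a *probe*, every PE inspects distinct hidden jobs one at a time and finds out whether they are heavy. Its next choice, including the choice to stop, is determined by what was revealed earlier and by its own findings. A PE is a *holder* of a job if it inspects that job for some values of the hidden jobs.

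After the probe, all inspected jobs are revealed. Let $U$ be the number of jobs that stay hidden. Conditioned on everything revealed, these are still independently heavy with probability $1/p$.

**Lemma 4.** *Suppose that each PE inspects at most $\ell$ jobs and each job has at most $p^{1/8}$ holders. Then $U\ge\mathbb EU-\eta p^2$ with probability at least $1-p^{-1/2}$.*

*Proof.* Changing one job affects only its holders, so it changes $U$ by at most $\Delta=p^{1/8}\ell$. By the Efron–Stein inequality [3], a function of $u$ independent Bernoulli($q$) variables with differences bounded by $\Delta$ has variance at most $uq\Delta^2$. Hence $\operatorname{Var}U=O(p^{13/4}\log^7p)$. Since $(\eta p^2)^2=p^{19/5}$, Chebyshev's inequality gives the claim. ∎

Adaptive choices can be handled by comparison with a distribution in which heavy jobs are more frequent.

**Lemma 5.** *Suppose that each PE stops at the latest after finding $k$ heavy jobs, where $\lambda\le4k<\lambda p$. If at least half of the hidden jobs have at most $D$ holders, then*
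$$\mathbb EU\ge\frac u4\Big(\frac\lambda{4k}\Big)^{kD}.$$

*Proof.* Let $K=4k/\lambda$. Let $Q$ be the distribution that makes each hidden job heavy independently with probability $K/p$. Under $Q$, a PE inspects at most $kp/K=\lambda p/4$ jobs in expectation, so all PEs together inspect at most $u/4$. For the set $J$ of jobs with at most $D$ holders, this gives
$$\sum_{j\in J}Q[j\text{ stays hidden}]\ge u/2-u/4=u/4.$$

Fix $j\in J$. Partition the event that $j$ stays hidden according to the complete findings of its holders. Each part prescribes that at most $kD$ particular jobs are heavy and that certain others are light. Passing from $Q$ to the true distribution divides its probability by $K$ for each heavy job and does not decrease it for a light job. Thus $\Pr[j\text{ stays hidden}]\ge K^{-kD}Q[j\text{ stays hidden}]$. Summing over $J$ proves the lemma. ∎

If every PE stops at its first heavy job, no bound on the number of holders is needed.

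**Lemma 6.** *Let $\eta\le\lambda\le1$. Suppose that each PE inspects a fixed list up to and including its first heavy job. With probability at least $1-2p^{-1/2}$,*
$$U/p^2\ge e^{-5/\lambda}-\eta.$$
*If the lists are disjoint, the same holds with $\lambda^2/16$ in place of $e^{-5/\lambda}$.*

*Proof.* Cut every list after $\ell$ entries. This changes the probe with probability at most $pe^{-\ell/p}\le p^{-1/2}$. For disjoint lists, apply Lemma 5 with $k=D=1$, and then Lemma 4.

For general lists, call a job *popular* if it occurs in more than $p^{1/8}$ of the cut lists. There are at most $p^{7/8}\ell=o(\eta p^2)$ popular jobs. Delete them from the lists and stop counting them in $U$. Any other job that was inspected before this change is still inspected, so $U$ can only decrease.

Let $J$ consist of the remaining jobs that are not first in any of the new lists. Then $|J|\ge u-p^{7/8}\ell-p\ge u/2$. A job $j\in J$ stays hidden exactly if every list containing it has a heavy job before it. For a list in which $j$ has $b$ predecessors, this event has probability at least $1-e^{-b/p}$.

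These events are increasing in the set of heavy jobs. By Harris's inequality [9], increasing events under a product distribution occur together with at least the product of their probabilities. Hence $j$ stays hidden with probability at least $e^{-z_j}$, where $z_j$ sums $-\ln(1-e^{-b/p})$ over the lists containing $j$. Each value $b\ge1$ occurs at most once per list, so
$$\sum_{j\in J}z_j\le p\sum_{b\ge1}-\ln(1-e^{-b/p})\le p^2\int_0^\infty-\ln(1-e^{-x})\,dx=\frac{\pi^2}6p^2\le2p^2.$$
By convexity,
$$\mathbb EU\ge|J|e^{-2p^2/|J|}\ge\frac\lambda2e^{-4/\lambda}p^2\ge e^{-5/\lambda}p^2.$$
Lemma 4 applies to the new lists and completes the proof. ∎

### 3.2 Any Number of Supersteps

An algorithm may use many short supersteps or a few long ones. We therefore charge probes to elapsed time. Lay out the supersteps consecutively, each lasting as long as its slowest PE.

Define a sequence of probes as follows. After $t$ probes, let $I_t$ be the input that agrees with the revealed values and makes all hidden jobs light. Consider the entire execution of the algorithm on $I_t$. The list of a PE consists of the hidden jobs that it calls in this execution, in the order of their first calls. Probe $t+1$ inspects each list, on the true input, up to and including the first heavy job. The lists depend only on revealed values. Under ONCE they are disjoint.

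**Lemma 7.** *Every job called before time $t\hat w$ is revealed after $t$ probes.*

*Proof.* The claim is trivial for $t=0$. Assume it for $t$, and let "hidden" refer to the state after $t$ probes. If no hidden heavy job is ever called, the execution equals the one on $I_t$, and the next probe reveals every job called.

Otherwise, let $\sigma$ be the first superstep that contains a call of a hidden heavy job. By induction, any such call starts at time $t\hat w$ or later. Hence neither this call nor $\sigma$ ends before time $(t+1)\hat w$.

Before $\sigma$, the execution equals the one on $I_t$. During $\sigma$, a PE receives no messages. It therefore behaves as on $I_t$ up to and including the start of its own first hidden heavy call. So the hidden jobs that it calls before time $(t+1)\hat w$ form a prefix of its list in which only the last can be heavy. Probe $t+1$ reveals all of them. ∎

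*Proof of Theorem 2(b).* Take $s=1$ and $x_0=1$. Let $x_{t+1}=32x_t^2$ under ONCE and $x_{t+1}=e^{6x_t}$ under COPY. Suppose that $\lambda\ge1/x_t$ after $t$ probes and that $x_{t+1}\le1/\eta$. By Lemma 6, the next probe leaves $\lambda\ge2/x_{t+1}-\eta\ge1/x_{t+1}$, except with probability $2p^{-1/2}$.

Let $T=\lfloor\varphi\rfloor-6$. We check that $x_T\le1/\eta$. Under ONCE, $\log x_T\le5\cdot2^T\le(\log p)/10$. Under COPY, $16x_{t+1}\le2^{16x_t}$. So $16x_T$ is at most a tower of $T+3=\log^*p-3$ twos, which is less than $\log p$.

Thus some job is hidden after $T$ probes with probability at least $1-2Tp^{-1/2}$. In that case the local work is at least $T\hat w$ by Lemma 7. Conditioned on total time at most $3p\hat w$, its expectation is at least $(1-3Tp^{-1/2})T\hat w\ge(\varphi-8)\hat w$. ∎

### 3.3 A Fixed Number of Supersteps

*Proof of Theorem 3(b).* Let $k=\lfloor3As\rfloor+1\le4As$. If a PE calls $k$ heavy jobs in one superstep, the local work exceeds $Aw/p$ and the algorithm has failed. Until this happens, each evaluation superstep is a probe in which the PEs stop at the latest after $k$ heavy jobs. Suppose that at least $n/x$ jobs are hidden before it, where $2\le x\le1/\eta$.

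Under ONCE, each job has at most $D=1$ holders. Otherwise, choose two PEs and a possible inspection sequence for each, ending in the same job and of minimum total length. By minimality, the sequences share no other job. Hence some input produces both, and on it a job is called twice. We also cut each strategy after $\ell$ inspections. Since $k=O(\log p)$, Bound (1) shows that this changes the probe with probability $o(1)$.

Under COPY, each PE stores at most $Asp\le\ell$ jobs. First reveal the $o(\eta p^2)$ jobs stored on more than $p^{1/8}$ PEs. At least $n/(2x)$ jobs stay hidden. At most $An$ inputs are stored in total, so at least half of these jobs have at most $D=4Ax$ holders.

In both cases $\lambda/(4k)\ge1/(32Ax)$. By Lemmas 4 and 5, with probability $1-o(1)$,
$$\frac Un\ge\frac1{8x}(32Ax)^{-4AsD}-\eta\ge\frac2{F(x)}-\eta.$$
Here $F(x)=x^{cs}$ under ONCE and $F(x)=x^{csx}$ under COPY, for a sufficiently large constant $c=c(A)$. Let $x_0=2$ and $x_{i+1}=F(x_i)$. If $x_r\le1/\eta$, then with probability $1-o(1)$ the algorithm has either failed or left at least $n/x_r$ jobs uncalled after $r$ evaluation supersteps.

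It remains to show $\log x_r=o(\log p)$. Under ONCE, $\log x_r=(cs)^r=o(\log p)$. Under COPY, $\log x_1=2cs=o(\log^{(r)}p)$, and $\log x_{i+1}\le x_i^3$ for $i\ge1$. Induction gives $\log x_i=o(\log^{(r+1-i)}p)$ for $1\le i\le r$. ∎

## 4 Distributing Jobs

Let job $j$ have time $w_j$, input size $a_j$ and output size $o_j$. Only $a_j$ is known in advance. A job is *open* until one of its calls has completed.

### 4.1 Layers

Sending jobs to independently chosen PEs can overload a PE with large inputs. We therefore use a placement whose volume is balanced deterministically.

Order the jobs by nonincreasing $\lfloor\log a_j\rfloor$. Concatenate their inputs, and spread the words of this *job array* evenly over the PEs. Each word is tagged with the number and size of its job and with its position in that job. Building the array takes a reduction, prefix sums on vectors of length $O(1+\log\hat m)$, and one exchange. If each PE initially stores at most $H$ words, the local work and volume are $O(H+m/p+\hat m+\log p)$.

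To *deal* the open jobs to a team of $p'$ PEs, cut their sequence into *layers* of $p'$ consecutive jobs, padding the last with empty jobs. Assign each layer to the team by an independent random cyclic shift, obtained from a shared hash function. Each PE queues its jobs in layer order.

After an evaluation superstep, the PEs reply to the senders of the words and report which calls completed. A prefix sum and an exchange then compact the array to the open jobs.

**Lemma 8.** *Let the open jobs have total input size $a$.*

*(a) The jobs dealt to a fixed PE are independent and uniform in their layers. The same holds for the jobs from other layers that share a PE with a fixed job.*

*(b) Outside the first layer, each PE receives at most $2a/p'$ input words. In particular, each job outside the first layer has input size at most $2a/p'$.*

*Proof.* Part (a) follows from the independence of the shifts. For (b), the input of a job is at most twice as large as any input in the preceding layer. So its size is at most $2/p'$ times the total of that layer. Sum over the layers. ∎

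### 4.2 Estimating Budgets

Fix a constant $\varepsilon>0$. Deal the jobs to all $p$ PEs, and call each job independently with probability $p^{-1/2}$. Let $W$ and $M$ be the total time and total output size of these calls. Define a time budget and an output budget by
$$B=\Big\lceil\frac np\Big\rceil+\frac{2W}{\varepsilon\sqrt p},\qquad Z=1+\frac{2M}{\varepsilon\sqrt p}.$$
The sample may miss a few very expensive jobs, so we only ask for bounds on truncated sums. Call the budgets *good* if
$$\sum_j\min\{w_j/B,1\}\le\varepsilon p\quad\text{and}\quad\sum_j\min\{o_j/Z,1\}\le\varepsilon p.\tag{3}$$

**Lemma 9.** *The budgets are good with probability at least $1-2e^{-\varepsilon\sqrt p/8}$. Moreover, $\mathbb EB=O(w/p+1)$ and $\mathbb EZ=O(m/p+1)$. In expectation, the sampled calls take local work $O(w/p+\hat w)$, and the largest output of a PE is $O(m/p+\hat m)$.*

*Proof.* The function $f(b)=\sum_j\min\{w_j/b,1\}$ is continuous and nonincreasing for $b>0$, and it tends to zero. If $f\le\varepsilon p$ everywhere, the first condition in (3) holds. Otherwise choose $b^*$ with $f(b^*)=\varepsilon p$. By (1), the sampled terms of $f(b^*)$ sum to at least $\varepsilon\sqrt p/2$, except with probability $e^{-\varepsilon\sqrt p/8}$. Then $W\ge b^*\varepsilon\sqrt p/2$, and so $B\ge b^*$.

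The bound on $\mathbb EB$ follows from $\mathbb EW=w/\sqrt p$ and $n\le w$. The sampled time on one PE is a sum of independent variables in $[0,\hat w]$ with mean $wp^{-3/2}$. By (1), it exceeds $y(ew/p+\hat w)$ with probability at most $p^{-y/2}$ for $y\ge1$. A union bound and integration over $y$ bound the expected maximum. The arguments for the outputs are the same. ∎

## 5 Using Uninterruptible Calls

Give job $j$ the *weight*
$$c_j=\min\{w_j/B,1\}+\min\{o_j/Z,1\}.$$
A PE learns this weight when it completes the job.

A *round* has an integer parameter $1\le d\le\lceil\log p\rceil$ and a threshold $0<\beta\le1$. We form $d$ disjoint teams of $p'=\lfloor p/(2d)\rfloor\ge p/(4d)$ PEs and deal all open jobs to every team independently. Each PE works through its queue and stops once the jobs it has completed have total weight at least $\beta$. If several teams complete a job, the owner of its first word selects one output to keep. Rounds with $d=1$ obey ONCE.

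**Lemma 10.** *Let the open jobs have total weight $C$, total input size $a$ and largest input size $\hat a$. Put $\nu=4dC/p$.*

*(a) In a round, a PE spends at most $\beta B+\hat w$ time on calls and produces at most $\beta Z+\hat m$ output.*

*(b) The volume and all other local work are $O(da/p+\hat a+\log p)$. Afterwards, each open job has input size at most $8da/p$.*

*(c) Each job stays open with probability at most $(\nu/\beta)^d$. If all weights are at most $\hat c$, this probability is also at most $(e\nu/\beta)^{d\beta/\hat c}$.*

*Proof.* (a) The calls before the last one have total weight less than $\beta\le1$. So none of their terms is truncated, and they use less than $\beta B$ time and $\beta Z$ output.

(b) A PE sends $O(d\lceil a/p\rceil)$ words and, by Lemma 8(b), receives $O(\hat a+a/p')$. Replies and compaction cost no more, apart from $O(1)$ collective operations. Every job in the first layer is completed, so Lemma 8(b) also gives the second claim.

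(c) A team misses job $j$ only if the other jobs on its PE have weight at least $\beta$. By Lemma 8(a), this weight is a sum of independent variables with mean at most $C/p'\le\nu$. Apply Markov's inequality or (1), and multiply over the independent teams. ∎

To follow weight and input size together, let $a$ now denote the total input size at the start, and let $a^{(i)}$ be the open input size before round $i$. We use the potential
$$V_i=\frac1p\sum_{j\text{ open before round }i}c_j\;+\;\varepsilon\,\frac{a^{(i)}}a.\tag{4}$$
If every job stays open with probability at most $\theta$, then $\mathbb E[V_{i+1}]\le\theta V_i$, conditioned on the past.

### 5.1 Any Number of Rounds

Let $\varepsilon=\delta/384$, $\beta_i=2^{-i}$ and $\tau_0=2$. Define
$$\begin{aligned}
\text{ONCE:}&\quad d_i=1,&&\tau_{i+1}=\tau_i^2,\\
\text{COPY:}&\quad d_i=\min\{\tau_i,\lceil\log p\rceil\},&&\tau_{i+1}=2^{d_i}.
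\end{aligned}$$
Let $R$ be the first index with $\tau_R\ge p$. In both cases $R\le\varphi+1$.

An *attempt* estimates the budgets for the open jobs and keeps the outputs of the sample. It then runs rounds $0,\dots,R$ with parameters $(d_i,\beta_i)$.

Once a PE has kept at least $Z$ words of output from these rounds, it goes on strike and joins no further team in this attempt. The other PEs are numbered by a prefix sum. Words for the $k$-th of them are relayed through PE $k$, which changes the volume by a constant factor.

We abandon the attempt before round $i$ if more than $p/2$ PEs are on strike or if
$$a^{(i)}>6\cdot4^{-i}a/\tau_i.\tag{5}$$
Attempts are repeated until no job is open.

*Proof of Theorem 2(a).* We first bound the cost of one attempt. In every executed round, (5) is false and $d_i\le\tau_i$, so $d_ia^{(i)}\le6\cdot4^{-i}a$. By Lemma 10(b), the largest open input before round $i\ge1$ has size $O(4^{-i}a/p)$. The volumes therefore sum to $O(m/p+\hat m+\varphi\log p)$. The same bound covers the local work outside calls.

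The calls in the rounds take local work at most
$$\sum_{i=0}^R(2^{-i}B+\hat w)\le2B+(\varphi+2)\hat w.$$
A PE keeps at most $2Z+\hat m$ words from them. Recall that $m\le w$ and $\hat m\le\hat w$. Together with Lemma 9, an attempt thus has expected local work $\varphi\hat w+O(w/p+\hat w+\varphi\log p)$, and its largest output on a PE has expectation $O(m/p+\hat m)$. It uses $O(\varphi)$ supersteps and collective operations.

We next bound the probability that an attempt fails. Suppose that the budgets are good. The jobs whose outputs a striking PE has kept contribute at least $1$ to the second sum in (3). So at most $\varepsilon p$ PEs go on strike. Put
$$y_i=\frac{\delta}{64}\cdot\frac{4^{-i}}{\tau_i}.$$
We have $V_0\le3\varepsilon=y_0$. Assume $V_i\le y_i$. Then $a^{(i)}\le ay_i/\varepsilon$, so (5) is false. By Lemma 10(c), a job stays open with probability at most
$$\Big(\frac{4d_iy_i}{\beta_i}\Big)^{d_i}=\Big(\delta2^{-i-4}\frac{d_i}{\tau_i}\Big)^{d_i}\le\delta2^{-i-4}\frac{\tau_i}{\tau_{i+1}}=\delta2^{-i-2}\frac{y_{i+1}}{y_i}.$$
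Under ONCE, the inequality is an equality. Under COPY, bound one factor by $\delta2^{-i-4}$ and the other $d_i-1$ factors by $1/2$, and use $\tau_i\ge2$.

By Markov's inequality, $V_{i+1}>y_{i+1}$ has probability at most $\delta2^{-i-2}$. These probabilities sum to at most $\delta/2$. If $V_R\le y_R$, the total open weight is at most $py_R<\beta_R$, and round $R$ completes every job.

Including the possibility of bad budgets, an attempt fails with probability at most $2\delta/3$. The expected number of attempts is at most $1/(1-2\delta/3)\le1+\delta$. The bounds for one attempt hold conditioned on any earlier history, so the theorem follows. ∎

### 5.2 A Fixed Number of Rounds

With known parameters and enough slack, all weights are small. We then need neither sampling nor strikes.

*Proof of Theorem 3(a).* Choose a constant $\kappa\ge2$ with $n\le p^{\kappa-1}$. Set $B=w/(\varepsilon p)$ and $Z=m/(\varepsilon p)$. Since the slack is $\Omega(\psi)$, we can choose the constant $\varepsilon\le1/384$ so that all weights are at most $1/(\kappa\psi)$.

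Run rounds $0,\dots,r-1$ with $\beta=1$, starting with $\tau_0=2$ and $d_0=1$. For $i\ge1$, let
$$\begin{aligned}
\text{ONCE:}&\quad\tau_i=2^{\psi^i},&&d_i=1,\\
\text{COPY:}&\quad\tau_i=\log^{(r-i)}p,&&d_i=\lceil\tau_i\rceil.
\end{aligned}$$
In both cases $\tau_1=2^\psi$ and $\tau_r=p$.

We maintain $V_i\le1/(64\tau_i)$, which holds initially because $V_0\le3\varepsilon$. Given this bound, Lemma 10(c) shows that a job stays open in round $i$ with probability at most
$$\Big(\frac{e\,d_i}{16\tau_i}\Big)^{d_i\kappa\psi}\le\tau_{i+1}^{-\kappa}.$$
Here the base is at most $1/\tau_i$ under ONCE and at most $1/2$ under COPY. By Markov's inequality, the bound on $V_{i+1}$ fails with probability at most $1/\tau_{i+1}\le2^{-\psi}=o(1)$. After the last round, some job is open with probability at most $np^{-\kappa}\le1/p$.

Finally, $d_ia^{(i)}\le2\tau_iaV_i/\varepsilon=O(a)$. Lemma 10(a) and (b) give the claimed costs. ∎

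## 6 Using Time Limits

Killing lets a PE get past the long jobs in its queue. As a result, one evaluation superstep with the right budget leaves only $O(p)$ jobs in expectation. The algorithm has four steps.

1. Estimate $B$ as in Section 4.2, with $\varepsilon=1/3$.
2. Deal the open jobs to all PEs, using fresh shifts. Each PE makes passes $k=0,1,2,\dots$ over its unfinished jobs, calling each with time limit $2^k$. It stops when it is done or has spent $6B$ time on calls.
3. Deal the remaining $n'$ jobs to all PEs and run them without limits.
4. All times and output sizes are now known. Discard the outputs and compute prefix sums of $w_j/w+(a_j+o_j)/m$ over the original job array. Send a job with exclusive prefix sum $z$ to PE $1+\lfloor pz/2\rfloor$, and call it there.

Step 4 is the remapping of [13, Section 7.1]. Its only purpose is to balance the output.

**Lemma 11.** *Under KILL, and given the job array, a batch can be executed in $O(1)$ supersteps and collective operations. The expected local work is $O(w/p+\hat w+\log p)$, the volume is $O(m/p+\hat m+\log p)$, and each PE has $O(m/p+\hat m)$ output.*

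*Proof.* Steps 1 and 2 take expected local work $O(w/p+\hat w+\log p)$ by Lemma 9. The values in Step 4 sum to $2$, so a PE receives jobs of total value at most $2/p$, plus one further job. This bounds the cost of Step 4 and the output. Lemma 8(b) bounds the volume of the other steps.

The calls in Step 3 take at most $\lceil n'/p\rceil\hat w$ time, and never more than $w$. Bad budgets have probability at most $1/p$ and contribute $O(w/p)$ to the expectation. It therefore suffices to prove $\mathbb En'=O(p)$ for good budgets.

Suppose that a PE stops in pass $k$ with at least $u\ge12$ unfinished jobs. Pass $0$ takes at most $\lceil n/p\rceil\le B$ time, so $k\ge1$. Each unfinished job used its full limit in pass $k-1$. Hence $u2^{k-1}\le6B$.

In passes $0,\dots,k$, job $j$ uses at most $3\min\{w_j,2^k\}$ time. Since the PE has spent $6B$,
$$\sum_{j\text{ on this PE}}\min\{w_j,12B/u\}\ge2B.$$
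For fixed $u$, the left side is a sum of independent variables in $[0,12B/u]$. By (3), its mean is at most $B/3$. Bound (1) shows that the event has probability at most $(e/6)^{u/6}\le2^{-u/6}$. Each PE thus leaves $O(1)$ jobs in expectation. ∎

## 7 Shuffling

It remains to bring pairs with equal keys together. As in [13, Section 6], we first count the data of each key and then assign keys by a prefix sum. There, each pair sends a counting record to a PE determined by its key. Records with equal keys are then placed together, so $p$ keys with $\Theta(\hat m)$ pairs each can cause volume $\Theta(\hat m\log p/\log\log p)$. We avoid this with a combining step.

Let $m'\le m$ be the total size of the pairs, and let $G=\lceil\log p\rceil$. Hash each key to a fingerprint $f\in\{1,\dots,pm'^2\}$. Let $h$ and $h'$ be independent hash functions from fingerprints to PEs.

1. For each pair, send its fingerprint $f$ and its size to PE $h(f)+i\pmod p$. Here $i\in\{1,\dots,G\}$ is chosen independently and uniformly.
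2. Each PE adds up the sizes that it received for each $f$ and sends one sum to PE $h'(f)$.
3. Compute the total for each fingerprint, and prefix sums over these totals. Assign a fingerprint with exclusive prefix sum $z$ to PE $1+\lfloor pz/m'\rfloor$.
4. Return the assignments along the reverse routes, deliver the pairs, and group them by key in local hash tables.

**Lemma 12.** *Suppose that each PE initially holds at most $H$ words of pairs. Shuffling takes $O(1)$ supersteps and collective operations, with expected local work and volume $O(H+m/p+\hat m+\log^2p)$. Afterwards, the largest amount of data on a PE has expectation $O(m/p+\hat m)$.*

*Proof.* Two distinct keys share a fingerprint with total probability at most $1/p$. The cost in that case is $O(m+\log p)$, which is covered by the claimed expectations. So assume that the fingerprints are distinct.

Given $h$, the number of records that a fixed PE receives in Step 1 is a sum of independent indicators. Let $Y$ be its conditional mean. As a function of $h$, $Y$ is a sum of independent variables in $[0,\hat m/G]$, one for each key, and $\mathbb EY\le m/p$. By (2), the maximum of $Y$ over all PEs has expectation $O(m/p+\hat m)$. Applying (2) again, conditioned on $h$, bounds the expected maximum number of records by $O(m/p+\hat m+\log p)$.

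In Step 2, each key has at most $G$ records, and there are at most $m$ records in total. Bound (2) gives $O(m/p+G\log p)$ for the expected maximum received by a PE. The replies cost as much as the requests. The prefix sum assigns at most $m'/p+\hat m$ words to each PE. ∎

*Proof of Theorem 1.* Execute the calls of $\mu$ as a batch, using Theorem 2(a) or Lemma 11. Shuffle by Lemma 12, and execute the calls of $\rho$ as a second batch. The cost of each stage depends only additively on the largest amount $H$ of data that a PE starts with. Each stage ends with $\mathbb EH=O(m/p+\hat m)$. Adding the three bounds proves the first part. The second part follows from Theorem 2(b), applied to the calls of $\mu$, together with the bound $\Omega(w/p+\hat w)$. ∎

## 8 Conclusions and Future Work

For black-box functions, barriers multiply the bottleneck term $\hat w$ of a MapReduce step by $\log\log p$, by $\log^*p$ or by a constant, depending on whether calls may be duplicated or killed. In all three cases the communication volume stays at $O(m/p+\hat m)$, up to an additive $O(\log^2p)$. The results are asymptotic, and we have not optimized the constants.

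Two questions remain open. First, our $\log^2p$ term comes from the shuffle and exceeds the $\log p$ term stated for the asynchronous algorithm in [13]. It would be useful to remove it while keeping a constant number of supersteps. Second, Theorem 3(b) limits the storage of a PE under COPY. Without this limit, PEs can learn about each other's delays within a superstep by calling the same jobs. Lemma 7 shows that this cannot beat $\log^*p$ overall, but we do not know whether it lowers the slack needed for a fixed number of supersteps.
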